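\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
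\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Quadratic optimization over compact homogeneous manifolds]{The second fundamental form governs quadratic optimization over compact homogeneous manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\M\subseteq\R^N$ be an orbit of a compact connected group, presented by a rational point and rational circle subgroups of frequency at most $D$. Let $r$ be the largest dimension of a tangent subspace on whose symmetric square the second fundamental form is injective. We show that unconstrained quadratic optimization over $\M$ (i) can be solved in time $(DN)^{O(r^{13})}$, up to a polynomial factor in the input length, and (ii) encodes not-all-equal satisfiability in $r$ variables. For explicit families of polynomial size and frequency, the problem is therefore polynomial-time when $r$ is bounded and NP-hard when $r$ grows polynomially. The algorithm comes from a structure theorem: $\M$ is fibered, over a base of dimension $O(r^{13})$, by products of real, complex, and quaternionic Stiefel manifolds with $O(r^4)$ columns in total. We also show that, under the exponential time hypothesis, the optimal exponent for the Stiefel manifold with $k$ columns has order $k^2$, and that for objectives of degree three or more the role of $r$ passes to $\dim\M$.
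\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A quadratic polynomial can be minimized over a sphere in polynomial time. Lai, Lim, and Ye \cite{LLY} found that the same problem is NP-hard over the Grassmannian $\Gr(k,n)$ of rank-$k$ projection matrices, even when $k=1$. Since $\Gr(1,n)$ is locally isometric to a sphere, no local intrinsic invariant can account for the difference. What does account for it? And which other manifolds are as easy as the sphere?

We answer both questions for orbits of compact connected groups, a class that contains the standard compact manifolds of manifold optimization together with their other equivariant embeddings. The relevant invariant is extrinsic. Call tangent vectors $u_1,\dots,u_k$ of $\M\subseteq\R^N$ \emph{free} if the values $\II(u_i,u_j)$, $i\le j$, of the second fundamental form are linearly independent, and let the \emph{free dimension} $r$ be the largest such $k$. It equals $1$ for a sphere, $k$ for the Stiefel manifold $\V(k,n)$ with $k<n$, and $n-1$ for $\Gr(1,n)$.

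Suppose $\M$ is given by rational data and its generating circles have frequency at most $D$ (Definition~\ref{def:model}). Our main results are that unconstrained quadratic programming (QP) over $\M$ encodes not-all-equal satisfiability in $r$ variables (Theorem~\ref{thm:hard}), and that it can be solved in time $(DN)^{O(r^{13})}$ times a polynomial in the input length (Theorem~\ref{thm:alg}). For a sequence $\M_n$ that can be written down in time polynomial in $n$ and has polynomially bounded frequency, this gives the following picture (Corollary~\ref{cor:seq}). Here ETH is the randomized exponential time hypothesis.
\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}ll}
\textsc{free dimension of $\M_n$} & \textsc{complexity of QP}\\\hline
$O(1)$ & polynomial time\\
$\omega(\log n)$ & not polynomial time, under ETH\\
$(\log n)^{O(1)}$ & quasipolynomial time\\
$(\log n)^{\omega(1)}$ & not quasipolynomial time, under ETH\\
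$n^{\Omega(1)}$ & NP-hard under Turing reductions
\end{tabular}
\end{center}

The algorithm rests on a geometric theorem, which needs no assumption of rationality. An orbit of free dimension $r$ is a family, depending on $O(r^{13})$ parameters, of products of Stiefel manifolds with $O(r^4)$ columns in all (Theorem~\ref{thm:struct}). In this sense Stiefel manifolds with few columns, the sphere among them, are the only high-dimensional source of tractability. We also obtain three further results:
\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll}
\textsc{setting} & \textsc{result} & \textsc{where}\\\hline
orbit of a simple group $G$ & affinely a Stiefel manifold, or $r=\Omega((\dim G)^{1/8})$ & Corollary~\ref{cor:simple}\\
QP over $\V(k,n)$ & time $n^{O(k^2)}$ but, under ETH, not $g(k)n^{o(k^2)}$ & Theorem~\ref{thm:stiefel}\\
fixed degree $\ge3$ & upper and lower bounds with $\dim\M$ in place of $r$ & Theorem~\ref{thm:cubic}
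\end{tabular}
\end{center}

The earlier hardness results that we know of treat particular manifolds in particular coordinates. They cover the orthogonal group \cite{Nem}, the Grassmannian and the positive definite cone \cite{LLY}, flag manifolds and $\V(k,n)$ with growing $k$ \cite{LLT}, and the unbalanced Procrustes problem \cite{Shu}. The results in \cite{LLY,LLT} also exclude fully polynomial-time approximation schemes. Our general reduction uses coefficients with polynomially many bits and does not do so. On the positive side, Tang, Khoo, Lai, and Lim \cite{TKLL} obtain tractability on these hard manifolds by restricting the objective, whereas we allow every objective and vary the manifold. Our algorithm uses the method of Barvinok \cite{Bar} and Grigoriev--Pasechnik \cite{GP} for systems with few quadratic equations. That method immediately gives the upper bound for $\V(k,n)$ above. Our matching lower bound completes the answer to the question about $\V(k,n)$ left open in \cite[Section~10]{LLY}.

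\subsection*{Notations}
We write $\lVert\,\cdot\,\rVert$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\mathbb S^k$ for the real symmetric $k\times k$ matrices. For $\F\in\{\R,\CC,\mathbb H\}$, let $\V_\F(k,n)=\{Y\in\F^{n\times k}:Y^*Y=I\}$ and $\V(k,n)=\V_\R(k,n)$. The \emph{standard modules} of $\SO(n)$, $\SU(n)$, $\Sp(n)$ are $\R^n$, $\CC^n$, $\mathbb H^n$, regarded as real vector spaces. Lie algebras are denoted by fraktur letters. Implied constants are absolute unless we say otherwise.

\section{Models of homogeneous manifolds}\label{sec:mod}

Throughout, $G\subseteq\SO(N)$ is a compact connected group, $p\in\R^N$, and $\M=Gp$ has positive dimension. For questions of complexity we need a finite description of $\M$.

\begin{definition}[Model]\label{def:model}
A \emph{model} consists of a point $p\in\mathbb Q^N$ and a basis $A_1,\dots,A_m\in\mathbb Q^{N\times N}$ of $\fg$ with $\exp(2\pi A_i)=I$ for all $i$. Its \emph{frequency} $D$ is the largest modulus of an eigenvalue of any $A_i$, a positive integer. A sequence of models $\M_n$ is \emph{explicit} if $\M_n$ can be computed in time $n^{O(1)}$ and has frequency $n^{O(1)}$, with exponents depending on the sequence.
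\end{definition}

The usual bases of the Lie algebras of $\SO(n)$, $\SU(n)$, $\mathrm U(n)$, and $\Sp(n)$ satisfy this condition. So the orbit of any rational point in a sum of tensor representations of a product of these groups is a model, with $D$ at most the largest order of the tensors. Stiefel manifolds with $k<n$, rotation groups, products of spheres, the projection model of the Grassmannian, and the isospectral models of flag manifolds with rational eigenvalues all have $D\le2$.

Let $T=\fg p$ be the tangent space at $p$ and $\nu=T^\perp$ the normal space, with orthogonal projections $\Pi_T$ and $\Pi_\nu$. The second fundamental form is
\[
\II:T\times T\to\nu,\qquad \II(Xp,Yp)=\Pi_\nu XYp\quad(X,Y\in\fg).
\]
It is well defined and symmetric because $[X,Y]p\in T$.

\begin{definition}[Free dimension]
A \emph{free $k$-frame} is a tuple $u_1,\dots,u_k\in T$ such that the vectors $\II(u_i,u_j)$, $1\le i\le j\le k$, are linearly independent. The \emph{free dimension} $r=r(\M)$ is the largest $k$ for which one exists.
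\end{definition}

The name is borrowed from the free maps of isometric embedding theory \cite{Gro}. In the terminology of Chen and Ye \cite{CY}, $r$ is the completeness index of the symmetric bilinear map $\II$. Regarding $\II$ as a map into $\R^N/T$ shows that $r$ is an affine invariant. We have $r\ge1$, since $\langle\II(t,t),p\rangle=-\lVert t\rVert^2$.

\begin{example}
For $\V(k,n)$ with $k<n$, take $p=[e_1,\dots,e_k]$. The normal space has dimension $k(k+1)/2$, so $r\le k$. The tangent vectors $t=e_{k+1}b^\tp$, $b\in\R^k$, have $\II(t,t)=-pbb^\tp$. Hence $r=k$.

For $\Gr(k,n)$, take $p=\diag(I_k,0)$. The tangent vectors $t=e_1b^\tp+be_1^\tp$, $b\in\ker p$, have $\II(t,t)=2(bb^\tp-\lVert b\rVert^2e_1e_1^\tp)$. Hence $r\ge n-k$, with equality when $k=1$.
\end{example}

\section{Background and assumptions}\label{sec:back}

\subsection{Complexity}
We work in the bit model. By \emph{QP over $\M$} we mean the following problem: given a rational polynomial $f$ of degree at most two and $\gamma\in\mathbb Q$, decide whether $f(x)<\gamma$ for some $x\in\M$. NP-hardness refers to deterministic polynomial-time Turing reductions.

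An instance of NAE-3SAT has variables $b_1,\dots,b_k\in\{\pm1\}$ and clauses $(\sigma_ib_i,\sigma_jb_j,\sigma_lb_l)$, where the signs $\sigma$ depend on the clause. A clause is satisfied if its three entries are not all equal. This problem is NP-complete. ETH is the hypothesis that 3SAT in $k$ variables has no bounded-error randomized algorithm with running time $2^{o(k)}$. By the sparsification lemma \cite{IPZ} and the standard linear-size reduction, ETH implies the same for NAE-3SAT. It also implies that $\ell$-cliques in $h$-vertex graphs cannot be detected in time $g(\ell)h^{o(\ell)}$ for any computable $g$ \cite{CHKX}.

\begin{theorem}[Grigoriev--Pasechnik {\cite[Theorem~1.2]{GP}}]\label{thm:GP}
Let $Q:\R^n\to\R^k$ have components of degree at most two, and let $\Psi$ be a polynomial of degree $e$ on $\R^k$, all with rational coefficients. One can decide whether $\Psi\circ Q$ has a real zero, and if so compute one as a vector of real algebraic numbers, in time $(en)^{O(k)}$ times a polynomial in the input length.
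\end{theorem}

By summing squares, the theorem applies to a system of equations of bounded degree in the components of $Q$. Any number of linear equations can be added at the cost of one more component.

\subsection{Invariants}
For a compact group acting linearly, the invariant polynomials are finitely generated and separate the orbits. So there is a polynomial map whose nonempty fibers are exactly the orbits. We also use the first fundamental theorem of invariant theory \cite{Weyl}: for $k<n$, every polynomial on $\F^{n\times k}$ invariant under $\SO(n)$, $\SU(n)$, or $\Sp(n)$ respectively is a polynomial in the real components of $Y^*Y$. These components span the invariant quadratic forms, a space of dimension at most $2k^2$.

\section{NP-hardness of QP when the free dimension is large}\label{sec:hard}

We first show how to find a free frame or an obstruction to one. A subspace $U\subseteq T$ is a \emph{$\tau$-compression} if
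\[
\dim T/U\le\tau\qquad\text{and}\qquad\dim\spn\II(U,U)\le\tau.
\]
The next lemma is a constructive counterpart of the bound on geometric rank in \cite[Theorem~1.2(c)]{CY}. Its proof is a rank perturbation argument of the kind introduced by Flanders \cite{Fla}.

\begin{lemma}[Frame or compression]\label{lem:frame}
Let $1\le k\le N$ and $\tau=k(k+1)/2-1$. There is a free $k$-frame or a $\tau$-compression. For a model, one of the two can be found in deterministic polynomial time. If $k^2\le r$, there is no $\tau$-compression.
\end{lemma}

\begin{proof}
For $u\in T^k$ define $\Phi_u:\mathbb S^k\to\nu$ by $\Phi_u(C)=\sum_{i,j}c_{ij}\II(u_i,u_j)$, and let $Z$ be its image. If $\Phi_u$ is injective, $u$ is free. Otherwise $\dim Z\le\tau$. Choose $C\ne0$ in the kernel and $a\in\{0,1\}^k$, with at most two nonzero entries, such that $a^\tp Ca\ne0$. Put $v=\sum_{i,j}c_{ij}a_iu_j$. For $w\in T$, the tuple $u(h)=(u_i+ha_iw)_i$ satisfies
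\[
\Phi_{u(h)}(C)=2h\,\II(v,w)+h^2(a^\tp Ca)\,\II(w,w).
\]
Suppose that $\II(v,w)\notin Z$, or that $\II(v,w)=0$ and $\II(w,w)\notin Z$. After division by $h$ or $h^2$, the displayed vector tends to a vector outside $Z$ as $h\to0$. So $\Phi_{u(h)}$ has larger rank than $\Phi_u$ for small $h\ne0$. If there is no such $w$, then $U=\ker\II(v,\cdot\,)$ has codimension at most $\dim Z$ and $\II(U,U)\subseteq Z$, so $U$ is a $\tau$-compression. Starting from $u=0$, we finish after at most $\tau+1$ increases in rank.

For a model, it suffices to test $w$ in a basis of $T$, in a basis of $U$, and among the pairwise sums of the latter. The minors of $\Phi_u$ have degree at most $k(k+1)$ in the coordinates of $u$ relative to a fixed rational basis of $T$. So we can choose $h$ in $\{0,\dots,k(k+1)\}$, and then replace the coordinates of $u(h)$, one at a time, by elements of this set without lowering the rank. This keeps all bit lengths polynomial.

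Finally, the span of a free $r$-frame meets a $\tau$-compression in a subspace of dimension $j\ge r-\tau$. A basis of this subspace is free, so $j(j+1)/2\le\tau$ and $j<k$. Hence $r\le\tau+k-1<k^2$.
\end{proof}

Near $p$, the manifold resembles the graph of $q(t)\coloneqq\frac12\II(t,t)$. To use this we magnify by the affine map
\[
\varphi_\varepsilon:\R^N\to T\oplus\nu,\qquad\varphi_\varepsilon(x)=\bigl(\varepsilon^{-1}\Pi_T(x-p),\ \varepsilon^{-2}\Pi_\nu(x-p)\bigr).
\]
The difficulty is that other sheets of $\M$ may pass very close to $p$, and $\varepsilon$ may have only polynomially many bits. We have no bound on the distance to those sheets. Homogeneity shows instead that they can interfere at only a few scales.

\begin{lemma}[Good scale]\label{lem:scale}
From a model one can compute in polynomial time an integer $R_0$ and a polynomially bounded integer $J$ with the following property. For every integer $R\ge R_0$, the scales $\varepsilon_j=R^{-3j-7}$, $1\le j\le J$, satisfy:
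\begin{enumerate}[\upshape (a)]
\item for every $j$ and every $t\in T$ with $\lVert t\rVert\le R$, some point of $\varphi_{\varepsilon_j}(\M)$ is within $1/R$ of $(t,q(t))$;
\item for at least one $j$, every $(t,y)\in\varphi_{\varepsilon_j}(\M)$ of norm at most $R$ has $\lVert y-q(t)\rVert\le1/R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\in T$ let $X_t\in\fg$ be the solution of $Xp=t$ of least norm. The map $t\mapsto X_t$ is linear and rational. Take $R_0$ larger than its norm and larger than a sufficiently large absolute constant. Then $\lVert\II(t,t')\rVert\le R\lVert t\rVert\lVert t'\rVert$ and $\lVert X_t^ip\rVert\le R^{i-1}\lVert t\rVert^i$ for $i\ge1$. Fix $\varepsilon=\varepsilon_j\le R^{-10}$ and put $e(t)=\exp(\varepsilon X_t)p$. The exponential series gives
\begin{equation}\label{eq:taylor}
\varphi_\varepsilon(e(t))=(t,q(t))+O(\varepsilon R^5)\qquad\text{for }\lVert t\rVert\le4R,
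\end{equation}
which proves (a).

For (b), give $G$ the bi-invariant metric induced by the Frobenius norm. Let $B_\eta$ be the closed ball of radius $\eta$ about $I$, and $\mu$ the Haar probability measure. We need two facts. First,
\begin{equation}\label{eq:ball}
B_\eta p=\{\exp(X_t)p:\lVert X_t\rVert\le\eta\},
\end{equation}
because a shortest path from $I$ to a coset of the stabilizer of $p$ follows a one-parameter subgroup perpendicular to that coset.

Second, $\mu(B_{1/8})$ is not too small. Every element of $G$ has the form $\exp(\theta_1A_1)\cdots\exp(\theta_mA_m)g$ with $\theta_i\in[0,2\pi]$ and $g$ in the semisimple group $[G,G]$. The element $g$ lies in a maximal torus of $[G,G]$. That torus is a product of at most $N$ coroot circles, and each of these has frequency less than $N$ by the representation theory of $\SU(2)$. So $G$ has diameter at most $\Delta=2\pi\sqrt N(mD+N^2)$. Since $\exp:\fg\to G$ is $1$-Lipschitz, $G$ is covered by at most $(1+16\Delta)^m$ translates of $B_{1/8}$. Choose $J=O(m\log\Delta)$ with $2^J>(1+16\Delta)^m$. Then $2^J\mu(B_{1/8})>1$.

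Suppose that the conclusion of (b) fails at $\varepsilon=\varepsilon_j$. Then there is $x=gp$ such that $\varphi_\varepsilon(x)=(t,y)$ has norm at most $R$ and $\lVert y-q(t)\rVert>1/R$. Put $\delta=\varepsilon^2/(4R)$. We claim that
\begin{equation}\label{eq:far}
\dist(x,B_{1/2}p)>2\delta.
\end{equation}
If not, then by \eqref{eq:ball} there is $t'$ with $\lVert\varepsilon X_{t'}\rVert\le1/2$ and $\lVert x-e(t')\rVert\le2\delta$. The exponential series gives $\varepsilon\lVert t'\rVert/2\le\lVert e(t')-p\rVert$, and the right side is at most $2\varepsilon R$. So \eqref{eq:taylor} applies to $t'$, and yields
\[
\lVert t-t'\rVert=O(\varepsilon R^5),\qquad\lVert y-q(t')\rVert\le\frac1{2R}+O(\varepsilon R^5).
\]
Hence $\lVert y-q(t)\rVert\le1/(2R)+O(\varepsilon R^7)<1/R$, a contradiction. This proves \eqref{eq:far}.

Let $g'=\exp(-\varepsilon X_t)g$. Then $\lVert g'p-p\rVert=\lVert x-e(t)\rVert\le R^3\varepsilon^2$. Since $\exp(\varepsilon X_t)\in B_{1/4}$, \eqref{eq:far} gives $\dist(g'p,B_{1/4}p)>2\delta$. Define
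\[
\Gamma(\eta)=\{h\in G:\lVert hp-p\rVert\le\eta\},\qquad W(\eta)=B_{1/8}\,\Gamma(\eta).
\]
We have $\Gamma(\eta)^{-1}=\Gamma(\eta)$ and $\Gamma(\eta)\Gamma(\eta')\subseteq\Gamma(\eta+\eta')$, and the balls $B_\eta$ are invariant under conjugation. It follows that $W(\delta)W(\delta)^{-1}\subseteq B_{1/4}\Gamma(2\delta)$, a set that does not contain $g'$. Thus $W(\delta)$ and $g'W(\delta)$ are disjoint. Both lie in $W(2R^3\varepsilon_j^2)$, and $\delta\ge2R^3\varepsilon_{j+1}^2$. Therefore
\[
\mu\bigl(W(2R^3\varepsilon_j^2)\bigr)\ge2\mu\bigl(W(2R^3\varepsilon_{j+1}^2)\bigr).
\]
If this held for all $j=1,\dots,J$, we would get $1\ge2^J\mu(B_{1/8})$, contrary to the choice of $J$.
\end{proof}

\begin{theorem}[Satisfiability as homogeneous QP]\label{thm:hard}
Given a model $\M$ and an instance of NAE-3SAT with $k\le r(\M)$ variables, one can construct in expected polynomial time rational convex quadratics $f_1,\dots,f_J$ such that:
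\begin{enumerate}[\upshape (i)]
\item if the instance is satisfiable, then $\min_\M f_j<1/200$ for every $j$;
\item otherwise, $\min_\M f_j\ge1/100$ for some $j$.
\end{enumerate}
If $k^2\le r(\M)$, the construction takes deterministic polynomial time.
\end{theorem}

\begin{proof}
Find a rational free $k$-frame $u_1,\dots,u_k$. If $k^2\le r$, use Lemma~\ref{lem:frame}. In general some maximal minor of $\Phi_u$ is a nonzero polynomial of degree at most $k(k+1)$. So coordinates drawn at random from $\{1,\dots,2k(k+1)\}$ give a free frame with probability at least $1/2$, and success can be checked.

By linear algebra we obtain a rational linear map $\pi:T\to T$ that projects along $\spn(u_1,\dots,u_k)$ onto a complement. Since the frame is free, we also obtain rational linear forms $\eta_{ij}=\eta_{ji}$ on $\nu$ with
\[
\eta_{ij}\bigl(q(b_1u_1+\dots+b_ku_k)\bigr)=b_ib_j\qquad\text{for all }b\in\R^k.
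\]
Let $C\ge2$ be an integer of polynomial bit length that bounds the numbers of variables and clauses and the norms of $u_i$, $\pi$, $\eta_{ij}$, and $\II$. Let $\beta$ be a sufficiently large fixed power of $C$, and let $R=\max(R_0,\beta^3)$. Define
\begin{multline*}
F(t,y)=\beta^4\lVert\pi(t)\rVert^2+\beta^{-2}\lVert(t,y)\rVert^2+\sum_{i=1}^k(\eta_{ii}(y)-1)^2\\
+\sum_{\text{clauses}}\bigl(\sigma_i\sigma_j\eta_{ij}(y)+\sigma_j\sigma_l\eta_{jl}(y)+\sigma_i\sigma_l\eta_{il}(y)+1\bigr)^2,
\end{multline*}
and let $f_j=F\circ\varphi_{\varepsilon_j}$ with the scales of Lemma~\ref{lem:scale}.

Let $b\in\{\pm1\}^k$ be a satisfying assignment and $t=\sum_ib_iu_i$. Three signs that are not all equal have pairwise products summing to $-1$. So every term of $F$ but the second vanishes at $(t,q(t))$. By Lemma~\ref{lem:scale}(a),
\[
\min_\M f_j\le C^{O(1)}(\beta^4R^{-2}+\beta^{-2})<1/200\qquad\text{for all }j.
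\]

Conversely, take $j$ as in Lemma~\ref{lem:scale}(b) and suppose that $F(t,y)<1/100$ at a point of $\varphi_{\varepsilon_j}(\M)$. Then $\lVert(t,y)\rVert\le\beta$ and $\lVert\pi(t)\rVert\le\beta^{-2}$, and the lemma gives $\lVert y-q(t)\rVert\le\beta^{-3}$. Write $t-\pi(t)=\sum_ib_iu_i$ with $b\in\R^k$. For all $i$ and $l$,
\[
\lvert\eta_{il}(y)-b_ib_l\rvert\le C^{O(1)}/\beta\le1/10.
\]
Hence $b_i^2\ge4/5$ for all $i$, and in every clause the pairwise products of the three entries sum to at most $-3/5$. These entries cannot all have the same sign, so the signs of the $b_i$ form a satisfying assignment.
\end{proof}

\section{Structure of manifolds with small free dimension}\label{sec:struct}

No rationality is assumed in this section. We fix a $\tau$-compression $U$ with $\tau\ge2$ and put
\[
c\coloneqq8\tau^2.
\]
By Lemma~\ref{lem:frame} with $k=r+1$, we may take $\tau=r(r+3)/2$, so that $c=O(r^4)$.

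A compression is a condition on second derivatives at one point. The first step turns it into a global statement: a subgroup of small codimension has an orbit that nearly fills a linear subspace. The lemma resembles Kneser's addition theorem, in that slow growth forces a large stabilizer.

\begin{lemma}[Large stabilizer]\label{lem:stab}
There are a closed connected subgroup $K\subseteq G$ and a $K$-invariant subspace $L\ni p$ with
\[
\dim G-\dim K\le c,\qquad\dim L-\dim Kp\le c.
\]
\end{lemma}

\begin{proof}
The subspace $\fu=\{X\in\fg:Xp\in U\}$ has codimension at most $\tau$. Put
\[
P=\R p+U,\qquad L=P+\spn(\fu P).
\]
Then $L\subseteq\R p+T+\spn\II(U,U)$. So $\dim L\le\dim\M+\tau+1$ and $\kappa\coloneqq\dim L/P\le2\tau$. Choose $Y_i\in\fu$ and $a_i\in P$ such that $Y_1a_1,\dots,Y_\kappa a_\kappa$ span $L$ modulo $P$. Consider the linear conditions
\[
X\in\fu,\qquad Xa_i\in P,\qquad[X,Y_i]\in\fu\qquad(i=1,\dots,\kappa).
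\]
The first implies $Xa_i\in L$, so together they have codimension at most $\tau+\kappa^2+\kappa\tau\le7\tau^2$ in $\fg$. If $X$ satisfies them, then $XP\subseteq L$ and
\[
XY_ia_i=Y_i(Xa_i)+[X,Y_i]a_i\in L.
\]
Thus $XL\subseteq L$. The identity component $K$ of the stabilizer of $L$ therefore has codimension at most $7\tau^2$. It follows that $\dim Kp\ge\dim\M-7\tau^2\ge\dim L-c$.
\end{proof}

Representations with an orbit of very small codimension are classified \cite{HL}, and representations have also been studied through the osculating spaces of their orbits \cite{GT}. We need estimates that are polynomial in $c$, and we derive them directly. Call linearly independent vectors $w_1,\dots,w_k\in L$ \emph{transverse} if $\langle Xw_i,w_j\rangle=0$ for all $X\in\fk$ and all $i,j$. For $i=j$ this holds by skew-symmetry. The use of weights in part (b) below follows Dadok and Kac \cite{DK}.

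\begin{lemma}[Transverse vectors]\label{lem:trans}
\leavevmode
\begin{enumerate}[\upshape (a)]
\item A transverse family has at most $c$ members.
\item Let $\mu_1,\dots,\mu_k$ be weights of $K$ on $L\otimes\CC$ such that, for $i\ne j$, neither $\mu_i+\mu_j$ nor $\mu_i-\mu_j$ is zero or a root. Then $k\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Sigma$ be the span of the family. An orbit of $K$ is perpendicular to $\Sigma$ wherever they meet. Their intersection is thus a semialgebraic set containing no smooth arc, so it is finite. Let $\Theta$ be a polynomial map on $L$ whose fibers are the orbits. Then $\dim\Theta(\Sigma)=\dim\Sigma$. The subspace $\nu'=L\cap(\fk p)^\perp$ meets every orbit, namely at a maximizer of $\langle\,\cdot\,,p\rangle$ on that orbit. So $\Theta(\Sigma)\subseteq\Theta(\nu')$ and $\dim\Sigma\le\dim\nu'\le c$.

(b) Choose a vector $v_i$ of weight $\mu_i$ with $w_i=v_i+\bar v_i\ne0$. Extend the inner product bilinearly. If $X\in\fk\otimes\CC$ has weight $\alpha$, then $\langle Xw_i,w_j\rangle$ vanishes unless $\alpha\pm\mu_i\pm\mu_j=0$ for some choice of signs. This is excluded for $i\ne j$. The $w_i$ are also pairwise orthogonal, since $\mu_i\ne\pm\mu_j$. So they are transverse.
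\end{proof}

Call a simple factor of $G$ \emph{large} if its dimension exceeds $\rho\coloneqq3000c^2$. Let $G_1$ be the product of the large factors and let $\M_1=G_1p$. As $G_1$ is normal, its orbits fiber $\M$ into congruent copies of $\M_1$. Let $L_1$ be the $G_1$-module generated by $\fg_1p$, and write $p=p_0+p_1$ with $p_1\in L_1$ and $p_0\perp L_1$. Then $G_1$ fixes $p_0$.

\begin{theorem}[Stiefel fibration]\label{thm:struct}
With this notation:
\begin{enumerate}[\upshape (i)]
\item There is a linear isomorphism $L_1\cong\bigoplus_S\F_S^{n_S\times k_S}$, indexed by the large factors. Each $S$ acts on its own summand as $\SO(n_S)$, $\SU(n_S)$, or $\Sp(n_S)$ by left multiplication, and trivially on the others. Under this isomorphism,
\[
\M_1-p_0=\prod_S\V_{\F_S}(k_S,n_S),\qquad\sum_Sk_S\le c,\qquad n_S>30c.
\]
\item $\dim\M-\dim\M_1=O(c^3\log c)$.
\end{enumerate}
For $\tau=r(r+3)/2$, there are thus $O(r^4)$ columns and the base has dimension $O(r^{13})$.
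\end{theorem}

\begin{proof}
Take $K$ and $L$ from Lemma~\ref{lem:stab}, and let $S$ be a large factor.

\emph{Step 1: $S\subseteq K$.} The subalgebra $\fs\cap\fk$ has an orthogonal complement in $\fs$ of dimension $a\le c$, on which it acts by skew-symmetric maps. The kernel of this action is an ideal of $\fs$. If $a>0$, the kernel is proper, hence zero, and then $\dim\fs\le a+a(a-1)/2<\rho$. So $a=0$. In particular $\fk=\fs\oplus\fs'$, where $\fs'$ commutes with $\fs$.

\emph{Step 2: $L$ is a sum of trivial and standard $S$-modules.} Since $\rho>248$, the group $S$ is of classical type. Write its weights in the usual coordinates $e_1,\dots,e_n$, where $n$ is the rank, or the rank plus one in type $A$. Since $\dim S\le3n^2$, we have $n>30c\ge960$. There are at most $2n^2$ roots, each of the form $\pm e_i\pm e_j$, $\pm e_i$, or $\pm2e_i$. In type $A$, weights are defined modulo $(1,\dots,1)$, and we choose representatives whose most frequent entry is $0$.

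Suppose that $L\otimes\CC$ has an irreducible $S$-submodule whose highest weight $\lambda$ is neither $0$ nor of the form $\pm e_i$. We will find more than $c$ weights in the Weyl orbit of $\lambda$ whose pairwise sums and differences are neither zero nor roots of $S$. Extending them to weights of $K$ on $L\otimes\CC$ then contradicts Lemma~\ref{lem:trans}(b), since a root of $K$ restricts to zero or to a root of $S$. Let $a$ be the number of nonzero entries of $\lambda$.

If $a\le2$, the entries are integers, and permuting them gives $\lfloor n/2\rfloor>c$ weights with disjoint supports. A sum or difference of two of these either has exactly four nonzero entries, or has exactly two, each of modulus at least $2$. It is neither zero nor a root. This remains true modulo $(1,\dots,1)$ in type $A$, because $n\ge7$.

If $a\ge3$, the Weyl orbit has at least $\binom n3$ elements. In types $B$, $C$, $D$, it has at least $2^{a-1}\binom na\ge\binom n3$. In type $A$, it has at least $\binom na\ge\binom n3$ if $a\le n-3$. Otherwise no entry occurs more than twice, and it has at least $n!/2^{n/2}\ge\binom n3$. Now choose weights from the orbit greedily. Each choice excludes at most $2(2n^2+1)$ elements, so we obtain at least $\binom n3/(4n^2+2)\ge n/30>c$ of them.

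\emph{Step 3: the multiplicities sum to at most $c$.} Let $L_S$ be the sum of the standard $S$-submodules of $L$. It is $K$-invariant, and is an orthogonal sum of, say, $m_S$ standard modules. For $i\le\min(m_S,n)$, choose in the $i$th copy a nonzero vector $w_i$ in the real weight space belonging to $\pm e_i$. The algebra $\fs$ preserves each copy, and $\fs'$ preserves each real weight space of $S$ in $L_S$. So the $w_i$ are transverse. Since $n>c$, we get $m_S\le c$.

The skew-symmetric maps of $L_S$ that commute with $S$ form $\mathfrak{so}(m_S)$, $\mathfrak u(m_S)$, or $\mathfrak{sp}(m_S)$. This algebra has dimension at most $m_S(2m_S+1)<\rho$. So every other large factor acts trivially on $L_S$. The spaces $L_S$ are therefore pairwise orthogonal, and
\[
L=L_0\oplus\bigoplus_SL_S,
\]
where $L_0$ is the space of $G_1$-fixed vectors. All summands are $K$-invariant. The union of the families $(w_i)$ over all $S$ is thus transverse, and $\sum_Sm_S\le c$.

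Identify $L_S$ with $\F_S^{n_S\times m_S}$, where $n_S\ge n$. The component $p_S$ of $p$ has some rank $k_S\le m_S$, and factors as $p_S=Y_SR_S$ with $Y_S\in\V_{\F_S}(k_S,n_S)$ and $R_S$ of full row rank. As $k_S<n_S$, its $S$-orbit is the image of this Stiefel manifold under the injective linear map $Y\mapsto YR_S$. The module generated by $\fs p_S$ is the whole image of that map. This proves (i).

\emph{Step 4: the base is small.} Write $\fk=\fg_1\oplus\fk_0$ as a sum of ideals. Since $\fk_0$ commutes with $\fg_1$, Step~3 gives
\[
\dim\M-\dim\M_1\le c+\dim\fk_0p\le c+c(2c+1)+\dim L_0.
\]
Each simple ideal of $\fk_0$ projects injectively into a simple factor of $\fg$ that is not large, so it has dimension at most $\rho$.

Decompose $L_0$ orthogonally into irreducible $K$-modules. There are at most $c$ of them, since one nonzero vector from each gives a transverse family. Let $E$ be one of them, and suppose that $a$ simple ideals of $\fk_0$ act nontrivially on it. An irreducible constituent of $E\otimes\CC$ is then a tensor product with $a$ factors of dimension at least two, so $\dim E\ge2^a$. By Schur's lemma, the center of $\fk_0$ acts on $E$ through a space of dimension at most one. The projection of $Kp$ to $E$ is an orbit of codimension at most $c$. Hence
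\[
2^a\le\dim E\le c+1+a\rho.
\]
This forces $a=O(\log c)$ and $\dim E=O(c^2\log c)$. So $\dim L_0=O(c^3\log c)$, which proves (ii).
\end{proof}

The theorem has a converse. Suppose that $\M$ contains a submanifold of codimension $d$ which has codimension $s$ in its own affine hull. On the tangent space of that submanifold, the values of $\II$ span a space of dimension at most $s$. Intersecting this tangent space with the span of a free frame gives $r\le d+\sqrt{2s}$. So, up to polynomial changes in the parameters, having small free dimension is equivalent to having a fibration as in Theorem~\ref{thm:struct}.

\section{QP is polynomial-time when the free dimension is bounded}\label{sec:alg}

By Theorem~\ref{thm:struct}, the fiber $\M_1$ is cut out of an affine space by few quadrics. It remains to move it around $\M$ using few parameters. Short products of the circles $\exp(\theta A_i)$ need not reach all of $\M$, so we use their complexifications. We then have to express the dependence on the parameters, which has high degree, in the form required by Theorem~\ref{thm:GP}.

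\begin{theorem}[Algorithm for homogeneous QP]\label{thm:alg}
There is a deterministic algorithm that, given a model $\M\subseteq\R^N$ of frequency $D$ and free dimension $r$, a rational quadratic $f$, and $\gamma\in\mathbb Q$, decides whether $f(x)<\gamma$ for some $x\in\M$. If so, it returns such an $x$ with real algebraic coordinates. Its running time is $(DN)^{O(r^{13})}$ times a polynomial in the input length.
\end{theorem}

By bisection on $\gamma$, one obtains a point of $\M$ whose value is within $\varepsilon$ of the minimum, at the cost of a further factor polynomial in the input length and $\log(1/\varepsilon)$.

\begin{proof}
\emph{Step 1: computing the fiber.} Run the algorithm of Lemma~\ref{lem:frame} for $k=2,3,\dots$ until it returns a compression. This gives $\tau$ with $2\le\tau\le r(r+3)/2$, and hence $c$ and $\rho$.

To find $\fg_1$, let $\mathcal C$ be the algebra of linear maps of $[\fg,\fg]$ that commute with the adjoint action. A rational basis of $\mathcal C$ is found by linear algebra. Over $\R$, it is spanned by the projections $P_S$ onto the simple ideals. The element $\zeta=\sum_S(\dim S)P_S$, summed over all simple factors, is the unique solution in $\mathcal C$ of the rational linear system
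\[
\tr_{\mathcal C}(\zeta\xi)=\tr_{[\fg,\fg]}(\xi)\qquad\text{for all }\xi\in\mathcal C,
\]
where $\tr_{\mathcal C}$ denotes the trace of multiplication on $\mathcal C$. The eigenvalues of $\zeta$ are integers, and $\fg_1$ is the sum of the eigenspaces with eigenvalue greater than $\rho$.

Further linear algebra over $\mathbb Q$ gives $L_1$, $p_0$, $p_1$, the number $d=\dim\M-\dim\M_1$, and a basis $Q_1,\dots,Q_s$ of the $\fg_1$-invariant quadratic forms on $L_1$. By Theorem~\ref{thm:struct} and the first fundamental theorem, $s\le2c^2$, $d+s=O(r^{13})$, and the $Q_i$ generate the ring of $G_1$-invariants on $L_1$. Define
\[
\mathcal Y=\{p_0+y:y\in L_1\otimes\CC,\ Q_i(y)=Q_i(p_1)\text{ for }i=1,\dots,s\}\supseteq\M_1.
\]

\emph{Step 2: sweeping out $\M$.} For a generator $A$ of the model and an integer $w$ with $\lvert w\rvert\le D$, let $E_w(A)$ be the spectral projection for the eigenvalue $w\sqrt{-1}$, or zero if this is not an eigenvalue. Its entries lie in $\mathbb Q(\sqrt{-1})$. For $z\in\CC^\times$ put $z^A=\sum_wz^wE_w(A)$. When $z=e^{\theta\sqrt{-1}}$, this is $\exp(\theta A)$. For a word $\mathbf i=(i_1,\dots,i_d)\in\{1,\dots,m\}^d$ define
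\[
\mathcal X_{\mathbf i}=\R^N\cap\bigl\{z_d^{A_{i_d}}\cdots z_1^{A_{i_1}}x_0:z_1,\dots,z_d\in\CC^\times,\ x_0\in\mathcal Y\bigr\}.
\]
We claim that every $\mathcal X_{\mathbf i}$ is contained in $\M$, and that some $\mathcal X_{\mathbf i}$ is dense in $\M$.

Let $H$ be a $G$-invariant polynomial on $\R^N$. The function $y\mapsto H(p_0+y)$ on $L_1$ is a polynomial in the $Q_i$, so $H$ equals $H(p)$ on $\mathcal Y$. The identity $H(z^Ax)=H(x)$ holds for $\lvert z\rvert=1$ and hence for all $z\ne0$. Thus $H=H(p)$ on $\mathcal X_{\mathbf i}$. Since invariants separate the real orbits, $\mathcal X_{\mathbf i}\subseteq\M$.

For density, let $Z$ and $Z_0$ be the Zariski closures of $\M$ and $\M_1$ in $\CC^N$. They are irreducible, their dimensions differ by $d$, and every $z^{A_i}$ preserves $Z$. Suppose that $Z_j\subsetneq Z$ is an irreducible closed set containing $p$. The circles generate $G$, so for some $i$ the group $\{z^{A_i}\}$ does not preserve $Z_j$. The closure $Z_{j+1}$ of $\bigcup_zz^{A_i}Z_j$ is irreducible and strictly contains $Z_j$, so it has larger dimension. We reach $Z$ in at most $d$ steps, and pad the resulting word to length $d$. For this word, the image of $(\CC^\times)^d\times Z_0$ is constructible and dense in $Z$. It therefore contains a nonempty Zariski open subset of $Z$. Such a subset meets the connected analytic manifold $\M$ in a dense set. Since $Z_0\subseteq\mathcal Y$, the claim follows.

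The condition $f<\gamma$ is open. So it suffices to test it on each of the $m^d\le N^{2d}$ sets $\mathcal X_{\mathbf i}$.

\emph{Step 3: using few quadrics.} Fix $\mathbf i$. Introduce complex unknowns $z_j$ and $z_j'$, vectors $x_0$, $x_j$, $v_{j,w}\in\CC^N$ for $1\le j\le d$ and $\lvert w\rvert\le D$, and a real unknown $\sigma$. Impose the linear equations
\[
x_0\in p_0+L_1\otimes\CC,\qquad v_{j,0}=x_{j-1},\qquad x_j=\sum_wE_w(A_{i_j})v_{j,w},\qquad\operatorname{Im}x_d=0,
\]
the equations
\[
Q_i(x_0-p_0)=Q_i(p_1),\qquad z_jz_j'=1,\qquad\sigma^2\bigl(\gamma-f(\operatorname{Re}x_d)\bigr)=1,
\]
with each $Q_i$ extended to $\CC^N$ through the projection onto $L_1$, and finally
\begin{equation}\label{eq:shift}
\sum_{w=-D}^{D-1}\lVert v_{j,w+1}-z_jv_{j,w}\rVert^2=0\qquad(j=1,\dots,d).
\end{equation}
These force $v_{j,w}=z_j^wx_{j-1}$, and so $x_j=z_j^{A_{i_j}}x_{j-1}$. The values of $x_d$ at solutions are therefore exactly the points of $\mathcal X_{\mathbf i}$ with $f<\gamma$.

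The left side of \eqref{eq:shift} is a cubic polynomial in the real and imaginary parts of the four quantities
\[
z_j,\qquad\sum_w\lVert v_{j,w+1}\rVert^2,\qquad\sum_wv_{j,w+1}^*v_{j,w},\qquad\sum_w\lVert v_{j,w}\rVert^2,
\]
where $w$ runs from $-D$ to $D-1$. Each has degree at most two in the unknowns. So, apart from its linear equations, the system has bounded degree in $O(d+s)$ real quadratic polynomials. It has $O((d+1)DN)$ real unknowns, and $d\le N$. Theorem~\ref{thm:GP} solves it in time $(DN)^{O(d+s)}$ times a polynomial in the input length.
\end{proof}

We now combine the two directions.

\begin{corollary}[Complexity of homogeneous QP]\label{cor:seq}
Let $\M_n$ be an explicit sequence of models with free dimensions $r_n$. Consider QP over $\M_n$, with $n$ given in unary.
\begin{enumerate}[\upshape (i)]
\item If $r_n$ is bounded, it is solvable in polynomial time. If $r_n\le(\log n)^{O(1)}$, it is solvable in quasipolynomial time.
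\item If $r_n\ge n^\delta$ for some $\delta>0$ and all large $n$, it is NP-hard.
\item Assume ETH. If $r_n/\log n\to\infty$, it is not solvable in polynomial time. If $\log r_n/\log\log n\to\infty$, it is not solvable in quasipolynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:alg}. For (ii), given a formula with $k$ variables, apply the deterministic case of Theorem~\ref{thm:hard} with $n$ of order $k^{2/\delta}$. For (iii), sample $k$ random $k$-frames in each of $\M_1,\M_2,\dots$ until a free one appears. With probability at least $1-2^{-k}$, this happens at the least $n$ with $r_n\ge k$. That $n$ satisfies $\log n=o(k)$ in the first case and $\log n=k^{o(1)}$ in the second. In either case, the assumed algorithm and Theorem~\ref{thm:hard} would decide NAE-3SAT in time $2^{o(k)}$.
\end{proof}

For simple groups one does not even have to compute $r$.

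\begin{corollary}[Orbits of simple groups]\label{cor:simple}
If $\fg$ is simple, then either $\M$ is affinely isomorphic to some $\V_\F(k,n)$ with $k\le n-2$, or $r=\Omega((\dim G)^{1/8})$. In particular, QP is NP-hard over every explicit sequence of models in which $\M_n$ is an $\SO(n)$-orbit diffeomorphic to a real Grassmannian or flag manifold.
\end{corollary}

\begin{proof}
Take $\tau=r(r+3)/2$. If $\dim G>\rho$, then $G=G_1$ and Theorem~\ref{thm:struct}(i) gives the first alternative. Otherwise $\dim G\le\rho=O(r^8)$. The Stiefel manifolds in the first alternative are simply connected, whereas real Grassmannians and flag manifolds of positive dimension are not. So the last statement follows from Corollary~\ref{cor:seq}(ii).
\end{proof}

\section{QP over $\V(k,n)$ with fixed $k$}\label{sec:stiefel}

The exponent in Theorem~\ref{thm:alg} grows with $r$. Stiefel manifolds, for which $r=k$, show that under ETH it must grow at least quadratically.

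\begin{theorem}[Exponent of Stiefel QP]\label{thm:stiefel}
QP over $\V(k,n)$ is solvable in time $n^{O(k^2)}$ times a polynomial in the input length $\Lambda\ge n$. It is $\mathrm W[1]$-hard with parameter $k$. Under ETH it cannot be solved in time $g(k)\Lambda^{o(k^2)}$ for any computable $g$. Nor can its minimum be approximated to within $\varepsilon(f_{\max}-f_{\min})$ in time $g(k)(\Lambda/\varepsilon)^{o(k^2)}$.
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:GP} to $Y^\tp Y=I$ and $\sigma^2(\gamma-f(Y))=1$.

For the lower bounds, take a graph on $\{1,\dots,h\}$ and an integer $2\le\ell\le h$. We express the existence of an $\ell$-clique by $4\ell+1$ quadratic equations, and assign each equation to a pair of columns.

Let $\Theta=\diag(1,\dots,h)$. Let $B$ be the $h\times h$ matrix with entries $0$ on edges and $1$ elsewhere, including the diagonal. In the variables $\xi=(\xi_0,u_1,\dots,u_\ell,z_1,\dots,z_\ell)$, where $u_j\in\R^h$ and $\xi_0,z_j\in\R$, consider the quadratic forms
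\[
\lVert u_j\rVert^2-\xi_0^2,\qquad u_j^\tp\Theta u_j-\xi_0z_j,\qquad u_j^\tp\Theta^2u_j-z_j^2,\qquad\xi_0(\mathbf 1^\tp u_j-\xi_0)
\]
for $j=1,\dots,\ell$, together with $\sum_{i<j}u_i^\tp Bu_j$. A clique $\{a_1,\dots,a_\ell\}$ gives the common zero $\xi_0=1$, $u_j=e_{a_j}$, $z_j=a_j$.

Conversely, suppose that $\xi_0=1$ and all the forms have modulus at most $\delta\le1$. Then $z_j=O(h)$, and expanding the square gives $\lVert(\Theta-z_jI)u_j\rVert^2=O(h^2\delta)$. At most one integer is closer than $1/2$ to $z_j$. So $u_j$ is within $O(h\sqrt\delta)$ of a multiple of some $e_{a_j}$, and the fourth form gives $\lVert u_j-e_{a_j}\rVert=O(h^{3/2}\sqrt\delta)$. The last form then shows that the nonnegative integer $\sum_{i<j}B_{a_ia_j}$ is $O(h^{9/2}\sqrt\delta)$. Fix $\delta$ to be a small constant times $h^{-9}$. Then this integer is zero, and the $a_j$ form an $\ell$-clique.

Let $k=O(\sqrt\ell)$ be least with $\binom k2\ge4\ell+1$. Pad the list of forms with zeros and write them as $\xi^\tp Q_{ij}\xi$ for $1\le i<j\le k$. For $\sigma\in\R^k$ define a matrix $Y(\xi,\sigma)$ with $k$ columns as follows. For each pair $i<j$ it has a block of rows in which column $i$ is $\beta\xi$, column $j$ is $\beta Q_{ij}\xi$, and the other columns vanish. Its last $k$ rows are $\diag(\sigma)$. There are $n=O(\ell^2h)$ rows, and columns $i<j$ have inner product $\beta^2\xi^\tp Q_{ij}\xi$. Choose a rational $\beta=h^{-O(1)}$ so small that the columns of $Y(\xi,0)$ have norm at most $1$ whenever all entries of $\xi$ lie in $[0,h]$.

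Let $f$ be the squared distance to the affine space $\{Y(\xi,\sigma):\xi_0=1\}$. It is a rational quadratic, computable in polynomial time and bounded by $4k$ on $\V(k,n)$. If there is an $\ell$-clique, we can choose $\sigma$ to normalize the columns, so $f_{\min}=0$. Conversely, suppose that $f_{\min}\le(\beta^2\delta/3)^2$. Then some $Y(\xi,\sigma)$ with $\xi_0=1$ has Gram matrix within $\beta^2\delta$ of $I$, and there is an $\ell$-clique. The gap is $h^{-O(1)}$ and $k^2=O(\ell)$. All three lower bounds now follow from the $\mathrm W[1]$-hardness of the clique problem and from \cite{CHKX}.
\end{proof}

\section{Cubic and higher-degree programming}\label{sec:cubic}

The special position of Stiefel manifolds is confined to degree two. In higher degree, the dimension takes over from the free dimension.

\begin{theorem}[Homogeneous polynomial optimization]\label{thm:cubic}
Fix $e\ge3$ and let $\M$ be a model.
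\begin{enumerate}[\upshape (i)]
\item For a rational polynomial $f$ of degree at most $e$, one can decide whether $\min_\M f<\gamma$ in time $(DN)^{O(\dim\M)}$ times a polynomial in the input length. The constants depend on $e$.
\item Computing the clique number of a graph whose vertices and edges number at most $\dim\M$ in total reduces in polynomial time to cubic minimization over $\M$.
\end{enumerate}
So for an explicit sequence, optimization in degree $e$ is polynomial-time if $\dim\M_n$ is bounded, and NP-hard if $\dim\M_n\ge n^\delta$ for some $\delta>0$ and all large $n$.
\end{theorem}

\begin{proof}
(i) Step~2 in the proof of Theorem~\ref{thm:alg} remains valid with $\mathcal Y=Z_0=\{p\}$ and $d=\dim\M$. For each word, the question is an existential sentence in the $4d$ real and imaginary parts of $z_j$ and $z_j^{-1}$. It involves $O(N)$ polynomials of degree $O(edD)$, so it can be decided in time $(NedD)^{O(d)}$ times a polynomial in the input length \cite[Chapter~13]{BPR}.

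(ii) Suppose the graph has $a\le\dim\M$ vertices and edges in total. On $\R^a$ consider the cubic form $H(s)=\sum_{\{i,j\}}s_is_js_{ij}$, summed over the edges. Nesterov \cite{Nes} deduced from the Motzkin--Straus theorem that its maximum on the unit sphere is $\mu=\sqrt{2(1-1/\omega)/27}$, where $\omega$ is the clique number. Distinct clique numbers give values $\Omega(a^{-2})$ apart.

Let $\eta$ be a small rational constant times $a^{-2}$, and let $\varepsilon=\eta/R_0$ with $R_0$ from Lemma~\ref{lem:scale}. By Gram--Schmidt and rescaling, find pairwise orthogonal rational vectors $u_1,\dots,u_a\in T$ with norms in $[1-\eta,1]$. Define
\[
s(x)=\bigl(\varepsilon^{-1}\langle x-p,u_l\rangle\bigr)_{l=1}^a,\qquad w(x)=2\varepsilon^{-2}\langle p,p-x\rangle-1,\qquad f=w^2/\eta-H\circ s.
\]
The maps $s$ and $w$ are affine, so $f$ is cubic. Since $\M$ lies in a sphere about the origin, on $\M$ we have $1+w=\varepsilon^{-2}\lVert x-p\rVert^2\ge\lVert s\rVert^2$. Hence
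\[
f\ge w^2/\eta-\mu(1+w)^{3/2}\ge w^2/\eta-\mu-2\lvert w\rvert-w^2\ge-\mu-O(\eta).
\]
Let $s^*$ be a unit maximizer of $H$, and let $t=\sum_ls^*_lu_l/\lVert u_l\rVert$. At $x=\exp(\varepsilon X_t)p$ we have $w=O(\eta)$ and $s=s^*+O(\eta)$. By polarization, $H$ is $O(1)$-Lipschitz on the ball of radius $2$, so $f(x)\le-\mu+O(\eta)$. Thus $\min_\M f=-\mu+O(\eta)$, and threshold queries determine $\omega$.
\end{proof}

\section{Conclusion}

Quadratic optimization over projective space is hard because the second fundamental form makes all products of tangent coordinates available, to leading order, as linear functions. Over the sphere it supplies only the squared norm. For compact homogeneous manifolds of polynomial frequency, this difference explains the complexity of QP up to the polynomial losses in our bounds. Either there are enough such products to encode satisfiability, or the manifold is assembled from Stiefel manifolds with few columns and can be searched globally.

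Compactness and the bound on frequency are both needed for the algorithm. The positive definite cone is an orbit of the general linear group with $\II=0$, and QP over it is NP-hard \cite[Corollary~8.2]{LLY}. The closed curve $\{(z^{w_1},\dots,z^{w_n}):\lvert z\rvert=1\}$ has $r=1$. But when the exponents $w_j$ are written in binary, exact minimization of quadratics over it decides whether a sparse polynomial vanishes on the unit circle, which is NP-hard \cite{Pla}.

\subsection*{Future work}
We have not optimized the exponent $13$. In Theorem~\ref{thm:struct} it cannot be lowered below $4$: the $\SO(n)$-orbit of a symmetric matrix with distinct eigenvalues has $r(r+1)/2\le n$, while its fibers are points and its dimension is $n(n-1)/2$. It also remains to decide whether polynomially growing free dimension always excludes a fully polynomial-time approximation scheme, and whether some analogue of $r$ governs linear optimization over orbits.

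\end{document}
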